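# One Entry Is Enough: A Short Proof of Bounded Sojourn for Episodic Kernel Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic Kernel Repulsion (EKR) steers a world-model planner away from latents held in a first-in-first-out memory. Zhao et al. (2026) proved that the time it spends in a trap of bounded depth is at most a packing number $\mathcal P$ of the trap, with separate clauses for different memory regimes. We derive every clause from one statement that has no hypothesis on capacity or on whether eviction occurs: *a stored latent of the trap survives at most $\mathcal P-1$ steps that stay in the trap*. Its proof is one cost comparison and one count, and is the same with or without the novelty gate. The statement also bounds the time spent in a trap over repeated visits with eviction. An example shows that the capacity threshold in the theorem cannot be lowered.

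## 1 Introduction

A planner that minimises latent distance to a goal can circle for ever in a region where leaving looks more expensive than staying. EKR (Zhao et al., 2026) stores visited latents and charges plans for ending near them. Its main guarantee, the bounded sojourn theorem (their Theorem A.2), limits the number of *stay steps*, which begin and end inside the trap.

The original proof, the only one we know of, is elementary. It shows that a stay step lands far from the memory. It then lists the landing points and separates them under a premise about every pair: the earlier point is still stored when the later one is chosen. This premise is checked in each eviction regime, and is extended by one more point to obtain a sharper bound.

We count over the *lifetime of a single entry* instead of over a visit or an episode. While an entry remains in a queue, so does everything written after it. On that interval the pairwise premise holds automatically, and each clause of the theorem only has to name an entry.

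**Contributions.**

- **Proof.** We prove the lifetime bound (Proposition 4.1) and read off the full theorem, with its original assumptions and constants (Theorem 4.2).
- **Consequences.** The sharper bound $\mathcal P-1$ needs no capacity hypothesis, and stay steps can be counted across visits even when entries are evicted (Corollary 4.3).
- **Tightness.** With capacity $\mathcal P-1$, a visit can last for ever (Proposition 4.4).

## 2 Related Work

**Memory in world-model planning.** The method, the assumptions and the theorem are due to Zhao et al. (2026). So are the two ingredients we keep: comparing the selected plan with an exit, and counting separated points. Our contribution is the lifetime statement and the reduction to it. Lin et al. (2026) repel plans from detected stalls and prove that their penalty is local and spares the goal. Lee et al. (2026) break stalls with a memory of prediction errors.

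**Packing bounds for gated memories.** Storing a point only when it is far from those already stored goes back at least to Platt (1991). Compactness and packing arguments for the size of such dictionaries are standard in online kernel learning (Engel et al., 2004; Richard et al., 2009). Aguilar Martín (2026) counts the fences placed by a planner in the same way. Our count is of this kind, applied to the entries that follow a given one in a queue.

**Tabu search.** A queue of recently forbidden solutions or moves is the classical device against short cycles (Glover, 1989). Our lifetime is the analogue of tabu tenure, and the idea of following how long one entry lasts comes from there.

## 3 Method

We recall the parts of EKR that enter the theorem.

### 3.1 Problem formulation

At step $t=0,1,\dots$ the agent occupies a latent $z_t\in\mathbb R^d$ and has a finite set $\mathcal A_t$ of candidate plans. Plan $a$ has a base cost $\mathcal C_0(a)$ and a predicted end latent $\hat z(a)$. Executing it leads to $\Gamma(z_t,a)$.

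Fix a nonempty bounded region $\mathcal U\subset\mathbb R^d$. Let $\mathcal A_t^{\rm stay}$ contain the candidates with $\Gamma(z_t,a)\in\mathcal U$, and $\mathcal A_t^{\rm exit}$ the others. Step $t$ is a *stay step* if $z_t,z_{t+1}\in\mathcal U$, and $n_T(\mathcal U)$ is the number of stay steps $t<T$. A *visit* is a maximal interval $t_0,\dots,t_0+S$ on which $z_t\in\mathcal U$. It has $S\le\infty$ stay steps.

A set is *$r$-separated* if its points are pairwise more than $r$ apart. The packing number $\mathcal P(\mathcal U,r)$ is the largest size of an $r$-separated subset of $\mathcal U$.

### 3.2 Novelty-gated episodic memory

The memory is an initially empty queue of capacity $M_{\max}\ge1$. Given $\alpha>0$ and a scale $s_t>0$, the gate writes $z_t$ exactly when it is more than $\alpha s_t$ from every stored entry. Without the gate, every $z_t$ is written. A write that exceeds the capacity evicts the oldest entry.

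Let $\mathcal M_t$ be the queue after this update, and call its entries *alive* at step $t$. We use two properties of queues:

- **(Q1)** While an entry is alive, no entry written after it has been evicted.
- **(Q2)** An entry written at step $t+1$ is alive at steps $t+1,\dots,t+M_{\max}$.

The second holds because eviction takes $M_{\max}$ further writes, and there is at most one per step.

### 3.3 Kernel repulsion and selection

Put $k_t(x)=e^{-x^2/2\sigma_t^2}$, where $\sigma_t>0$. The repulsion $\rho_K(z)$ is the mean of $k_t(\|z-m\|)$ over the $\min\{K,|\mathcal M_t|\}$ entries nearest to $z$, or $0$ if the memory is empty. It averages at most $K$ positive terms, including the largest kernel value, so

$$\rho_K(z)\ \ge\ \tfrac1K\,k_t(\|z-m\|)\qquad\text{for every }m\in\mathcal M_t. \tag{1}$$

With weight $\lambda>0$ and cost scale $c_t>0$, the planner follows

$$\mathcal C(a)=\mathcal C_0(a)+\lambda c_t\,\rho_K(\hat z(a)),\qquad a_t^\star\in\arg\min_{a\in\mathcal A_t}\mathcal C(a),\qquad z_{t+1}=\Gamma(z_t,a_t^\star). \tag{2}$$

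EKR sets $s_t,\sigma_t,c_t$ adaptively. Below they may be any positive sequences that satisfy the assumptions.

## 4 Theoretical analysis

The assumptions of Zhao et al. involve constants $s_{\rm lo}>0$, $\gamma\ge1$ and $\varepsilon\ge0$, and are imposed whenever $z_t\in\mathcal U$.

**(A1)** $s_t\ge s_{\rm lo}$, $s_{t+1}\le\gamma s_t$, and $\|\hat z(a)-\Gamma(z_t,a)\|\le\varepsilon$ for all $a\in\mathcal A_t^{\rm stay}$.

**(A2)** There is an exit $a_e\in\mathcal A_t^{\rm exit}$ with

$$\mathcal C(a_e)\ <\ \min_{a\in\mathcal A_t^{\rm stay}}\mathcal C_0(a)+\tfrac{\lambda c_t}{K}\,k_t(\gamma\alpha s_t+\varepsilon).$$

This is their margin condition, multiplied by $c_t$ and with the terms in $a_e$ collected on the left. Write $r=\alpha s_{\rm lo}$ and $\mathcal P=\mathcal P(\mathcal U,r)$.

### 4.1 Bounded sojourn under EKR

**Proposition 4.1 (Lifetime of an entry).** *Assume (A1)–(A2), with or without the gate. Every stay step $t$ stores $z_{t+1}$, and an entry $u\in\mathcal U$ is alive at no more than $\mathcal P-1$ stay steps.*

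*Proof.* Let $t$ be a stay step, $a=a_t^\star\in\mathcal A_t^{\rm stay}$ and $m\in\mathcal M_t$. By (1), (2) and (A2), in that order,

$$\mathcal C_0(a)+\tfrac{\lambda c_t}{K}k_t(\|\hat z(a)-m\|)\ \le\ \mathcal C(a)\ \le\ \mathcal C(a_e)\ <\ \mathcal C_0(a)+\tfrac{\lambda c_t}{K}k_t(\gamma\alpha s_t+\varepsilon).$$

As $k_t$ is decreasing, $\|\hat z(a)-m\|>\gamma\alpha s_t+\varepsilon$, and (A1) gives

$$\|z_{t+1}-m\|\ >\ \gamma\alpha s_t\ \ge\ \max\{\alpha s_{t+1},\,r\}. \tag{3}$$

So $z_{t+1}$ is stored.

Now start from $\{u\}$ and add $z_{t+1}$ at each stay step $t$ at which $u$ is alive. By (Q1) the points collected so far are in $\mathcal M_t$, so by (3) the new point is more than $r$ from all of them. The collection remains an $r$-separated subset of $\mathcal U$, so at most $\mathcal P-1$ points are added. ∎

**Theorem 4.2 (Bounded sojourn; Zhao et al., 2026).** *Under (A1)–(A2):*

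*(i) $n_T(\mathcal U)\le\mathcal P$, provided there is no eviction before $T$.*

*(ii) A visit has $S\le\mathcal P$, provided there is no eviction during it or $M_{\max}\ge\mathcal P$. It has $S\le\mathcal P-1$ if $z_{t_0}$ is in memory for the whole visit.*

*The same bounds hold without the gate, for any $\alpha>0$ that satisfies (A2).*

*Proof.* The bound $\mathcal P-1$ is Proposition 4.1 with $u=z_{t_0}$.¹ If one of the bounds $\mathcal P$ fails, take the first $\mathcal P+1$ stay steps that it counts. The first stores an entry in $\mathcal U$. This entry is alive at the other $\mathcal P$, either because nothing is evicted, or by (Q2) because they are the next $\mathcal P\le M_{\max}$ steps. This contradicts Proposition 4.1. ∎

¹ Without the gate, $\mathcal M_{t_0}$ may hold several copies of $z_{t_0}$. Take the newest. By (3) no stay step writes a further copy, so this one lasts the whole visit.

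**Generality.** The proof uses only the triangle inequality, the monotonicity of $k_t$ and inequality (1). It therefore holds in any metric space in which $\mathcal P$ is finite, and it covers the other kernels and aggregations noted by Zhao et al. The bound $\mathcal P-1$ did not use either proviso in (ii).

### 4.2 Finite capacity

The next two results are additions and are not needed for the theorem.

**Corollary 4.3 (Repeated visits).** *Under (A1)–(A2), for any finite capacity, any $M_{\max}+1$ consecutive steps include at most $\mathcal P$ stay steps. Hence*

$$n_T(\mathcal U)\ \le\ \mathcal P\,\Big\lceil \frac{T}{M_{\max}+1}\Big\rceil .$$

*Proof.* The first stay step in the window stores an entry in $\mathcal U$, which by (Q2) is alive for the rest of the window. By Proposition 4.1, at most $\mathcal P-1$ stay steps follow in the window. Cover $0,\dots,T-1$ by such windows. ∎

**Proposition 4.4 (Tightness of the capacity).** *For each $n\ge2$, (A1)–(A2) are compatible with $\mathcal P=n$, $M_{\max}=n-1$ and $S=\infty$.*

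*Proof.* We adapt the finite trap with one exit from Proposition A.4 of Zhao et al., and likewise keep the scale and bandwidth constant. Let $e_1,\dots,e_{n+1}$ be the standard basis of $\mathbb R^{n+1}$, and put $\mathcal U=\{e_1,\dots,e_n\}$ and $z_0=e_1$. At every step the candidates lead, with exact predictions, to $e_1,\dots,e_n$ and to $\sqrt2\,e_{n+1}$. The base cost is the squared distance to the goal $0$, so stays cost $1$ and the exit costs $2$. Let $c_t=(n+2)/(n+1)$ be the mean base cost, and choose

$$K=\gamma=s_t=s_{\rm lo}=1,\qquad \varepsilon=0,\qquad \alpha=\tfrac12,\qquad \lambda c_t=2,\qquad k_t(x)=4^{-x^2}.$$

Then $\mathcal P=n$ and (A1) holds. While the memory is a nonempty subset of $\mathcal U$, the shaped cost is $3$ for a stored $e_j$, $1+\frac18$ for an unstored $e_j$, and $2+\frac1{32}$ for the exit. Condition (A2) reads $2+\frac1{32}<1+\sqrt2$, which is true. A memory of capacity $n-1$ always omits some $e_j$, so the agent moves to such a point at every step and never leaves. ∎

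Each entry in this example is alive at exactly $\mathcal P-1$ stay steps, so Proposition 4.1 is also tight.

### 4.3 Discussion

Table 1 shows where the argument has become simpler. The first row only shortens the original comparison. The other rows are the effect of counting over a lifetime.

**Table 1.** Steps of the original proof and what replaces them.

| Step | Zhao et al. (2026) | Here |
|---|---|---|
| A stay step lands far from the memory | Contradiction from three estimates | One forward chain |
| Separation of landing points | Conditional on retention for every pair | Automatic during a lifetime |
| Finite capacity | Landing points are matched with the latest writes, and all are shown to survive | One entry lasts $M_{\max}$ steps |
| The bound $\mathcal P-1$ | A second separated family, with an added premise | The lifetime bound itself |

## 5 Limitations

**The saving is in the count.** The original proof is already short, and its comparison with the exit is still the source of separation here.

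**The exit is assumed.** As in the original theorem, (A2) requires a suitable exit among the candidates. We do not show that an optimiser finds one, or that leaving the trap leads to the goal.

**Eviction order matters.** The proof relies on (Q1), so it does not cover memories that discard newer entries before older ones.

## 6 Conclusion

A stored latent of a trap survives at most $\mathcal P-1$ stay steps. Applied to the first latent of a visit, or to the entry written by the first stay step, this one bound gives every clause of the bounded sojourn theorem. It also limits repeated visits under a memory of any size.
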